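\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,cite,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ind}{\boldsymbol{1}}
\DeclareMathOperator\E{\mathbb E}
\let\P\relax
\DeclareMathOperator\P{\mathbb P}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp Limits of Training-Conditional Coverage for Regularized Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Full-conformal and jackknife+ prediction regions have training-conditional coverage when the training algorithm is stable and the region is slightly inflated. The standard example of a stable algorithm is empirical risk minimization with a convex Lipschitz loss and a ridge penalty $\lambda$. We determine how far the guarantee extends for this class. With $n$ samples in dimension $p$, both the worst-case expected effect of replacing one sample and the inflation needed for a distribution-free guarantee have order $\min\{1,(\lambda n)^{-1},p^{1/4}\lambda^{-1/2}n^{-3/4}\}$. The bounds match for $4\le p\le n/\log^2 n$, and up to a factor $\sqrt{\log n}$ in higher dimensions. In the former range, every fixed inflation suffices if and only if $\lambda\gg\sqrt p\,n^{-3/2}$, whereas uniform stability requires $\lambda\gg 1/n$. The lower bounds come from distributions on which support vector regression computes a parity of its training sample. Without inflation, the same algorithm attains the worst cases known for arbitrary algorithms, for every $\lambda$: conditional coverage near zero with probability near $\alpha$, and marginal jackknife+ coverage near $1-2\alpha$.
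\end{abstract}

\section{Introduction and Problem Formulation}

Conformal methods turn a training algorithm into prediction regions that are valid for every data distribution~\cite{vovk2005}. Let $\Dc_n=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$, and a test point $Z=(X,Y)$ be drawn i.i.d.\ from a distribution $P$. The miscoverage rate of a region $\hat C$ built from $\Dc_n$ is
\[
P_e(\Dc_n):=\P\big(Y\notin\hat C(X)\,\big|\,\Dc_n\big).
\]
The usual \emph{marginal} guarantee bounds $\E P_e$. A user who has only one dataset needs a \emph{training-conditional} guarantee, which says that $P_e$ is unlikely to be much larger than the nominal level $\alpha$.

Split conformal prediction has this property for all algorithms~\cite{vovk2012}. The full-conformal and jackknife+ methods do not~\cite{bian2023}, but they regain it for stable algorithms if the region is inflated or a density is assumed to be bounded~\cite{liang2023,amann2023,amann2025,px2024}. Pournaderi and Xiang~\cite{px2024} asked what this theory gives for finite-dimensional regularized empirical risk minimization. They pointed out that no tight bounds were known for the stability parameters involved, and they sought guarantees with explicit dimension dependence and no inflation.

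We study the same type of model. Let $\Xc$ be the Euclidean unit ball of $\Real^p$ and let $\Yc=[-1,1]$. For a sample $\Dc$ of size $N$, put
\begin{equation}
\hat\theta_\Dc=\underset{\theta\in\Real^p}{\arg\min}\ \frac1N\sum_{(x,y)\in\Dc}\ell(\langle\theta,x\rangle,y)+\lambda\|\theta\|^2,
\label{eq:erm}
\end{equation}
where $\lambda>0$. This covers every $p$-dimensional reproducing kernel Hilbert space with kernel bounded by one. The predictor $\hat\mu_\Dc:\Xc\to\Yc$ is $\hat\mu_\Dc(x)=\clip\langle\hat\theta_\Dc,x\rangle$, where $\clip$ is the customary projection onto $\Yc$~\cite{steinwart2008}.

For convex Lipschitz losses, one sample changes $\hat\mu_\Dc$ by $O(1/(\lambda n))$~\cite{bousquet2002}. This uniform stability bound leaves two questions open. Does coverage survive when $\lambda n$ is bounded, as it is for a support vector machine with a fixed cost parameter? And do convexity and finite dimension make inflation unnecessary? We show that both answers are governed by
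\begin{equation}
r(n,p,\lambda):=\min\Big\{1,\ \frac1{\lambda n},\ \frac{p^{1/4}}{\lambda^{1/2}n^{3/4}}\Big\}.
\label{eq:r}
\end{equation}
Inflation much larger than $r$ gives training-conditional coverage for all such losses and all distributions. Inflation by a small multiple of $r$ can fail, even for support vector regression (SVR) in dimension four.

\section{Background and Related Work}

\subsection{Full-Conformal}
Let $K=\lceil(1-\alpha)(n+1)\rceil$, and let $\hat\mu_{(x,y)}$ be trained on $\Dc_n\cup(x,y)$. For $\gamma\ge0$, the $\gamma$-inflated full-conformal region at $x$ excludes $y$ exactly when
\begin{equation}
|y-\hat\mu_{(x,y)}(x)|>|Y_i-\hat\mu_{(x,y)}(X_i)|+\gamma
\label{eq:full}
\end{equation}
for at least $K$ indices $i\in[n]$. The ordinary region has $\gamma=0$ and satisfies $\E P_e\le\alpha$.

\subsection{Jackknife+}
Let $\hat\mu^{-i}$ be trained without $Z_i$, and put $e_i=|Y_i-\hat\mu^{-i}(X_i)|$. The $\gamma$-inflated jackknife+ interval at $x$ excludes $y$ exactly when there is a sign $\sigma\in\{\pm1\}$ such that
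\begin{equation}
\sigma\,(y-\hat\mu^{-i}(x))>e_i+\gamma
\label{eq:jack}
\end{equation}
for at least $K$ indices $i$. Barber et al.~\cite{barber2021} proved that $\E P_e\le2\alpha$, and designed an algorithm for which the factor of two is needed. We write $P_e^\gamma$ for the miscoverage rate of either method with inflation $\gamma$.

\subsection{Stability and Training-Conditional Coverage}
The $(m,n)$-stability parameters of Liang and Barber~\cite{liang2023} are
\begin{align*}
\psi^{\rm out}_{m,n}&=\E|\hat\mu_{\Dc_n}(X)-\hat\mu_{\Dc_{n+m}}(X)|,\\
\psi^{\rm in}_{m,n}&=\E|\hat\mu_{\Dc_n}(X_1)-\hat\mu_{\Dc_{n+m}}(X_1)|.
\end{align*}
Let $\psi=\psi^{\rm out}_{m,n-1}$ for jackknife+ and $\psi=\psi^{\rm in}_{m-1,n+1}$ for full-conformal. For a symmetric algorithm, $\gamma>0$, $1\le m\le n$ and $\delta\in(0,1)$, their Theorems~3.2 and~3.5 give
\begin{equation}
P_e^\gamma<\alpha+3\sqrt{\frac{\log(1/\delta)}{2m}}+2\sqrt[3]{\frac{2\psi}\gamma}
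\label{eq:lb}
\end{equation}
with probability at least $1-3\delta-\sqrt[3]{2\psi/\gamma}$. The guarantees of~\cite{amann2023,amann2025} also take stability as a hypothesis. The bounds of~\cite{px2024} need no inflation, but assume that the residual of the mean parameter has a bounded density. Gibbs and Cand\`es~\cite{gibbs2025} treat regularized regression in high-dimensional linear models, under distributional assumptions.

The negative results in~\cite{barber2021,bian2023}, like the recent lower bound for uniform stability in~\cite{dewasurendra2026}, use algorithms designed for the purpose. In our lower bounds the algorithm is fixed and only $P$ is chosen.

Several earlier ideas enter the proofs. The upper bound on stability starts from the relation between replacing a sample and the generalization gap~\cite{shalev2010}. Comparing all fits with one reference predictor in the supremum norm follows~\cite{px2024}. Defeating conditional coverage with a modular sum of the sample is due to Bian and Barber~\cite{bian2023}. Our parity gates are the parity-check inequalities of linear programming decoding~\cite{feldman2005}, and G\"artner et al.~\cite{gartner2012} encoded polytopes in support vector machines to obtain long regularization paths. Finally, Caponnetto and Rakhlin~\cite{caponnetto2006} proved that empirical risk minimizers over Donsker classes have stable \emph{losses}. The unstable \emph{predictions} constructed here move where the loss is flat.

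\section{Conditional Coverage Guarantees}

\begin{assumption}[Convex Lipschitz loss]
The loss is nonnegative, convex and $1$-Lipschitz in its first argument, and $\ell(0,y)\le1$ for all $y\in\Yc$.
\label{as:loss}
\end{assumption}
\smallskip

The absolute, pinball, Huber, hinge and logistic losses are examples. All our lower bounds use the SVR loss
\[
\ell(t,y)=(|y-t|-1/4)_+ .
\]
We abbreviate $r=r(n,p,\lambda)$ and put
\[
r_*=r\big(n,\min\{p,\,n/\log^2n\},\lambda\big).
\]
Thus $r_*=r$ when $p\le n/\log^2n$, and $r_*\ge r/\sqrt{\log n}$ for all $p$ and all $n\ge3$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. Let $\Dc_n'$ be $\Dc_n$ with $Z_1$ replaced by an independent copy.

\smallskip
\begin{theorem}[Stability]
Under Assumption~\ref{as:loss}, for every $P$,
\[
\E\|\hat\mu_{\Dc_n}-\hat\mu_{\Dc_n'}\|_\infty\le C\,r .
\]
Conversely, if $p\ge4$, $\lambda\le c$ and $n\ge C$, there is a $P$ for which SVR satisfies
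\[
2\psi^{\rm out}_{1,n-1}\ge\E|\hat\mu_{\Dc_n}(X)-\hat\mu_{\Dc_n'}(X)|\ge c\,r_* .
\]
\label{th:stab}
\end{theorem}

The upper bound needs no smoothness or curvature of the loss, no bound on $\theta$, and no condition on the covariance of $X$. It leads to the following guarantee.

\smallskip
\begin{theorem}[Coverage]
Under Assumption~\ref{as:loss}, for both methods, every $P$, $n\ge2$ and $\gamma>0$,
\[
\E\,(P_e^\gamma-\alpha)_+\le C\Big(\sqrt{\frac pn}+\frac r\gamma\Big).
\]
If $Y$ given $X$ has a density bounded by $L$, then also
\[
\E\,(P_e^0-\alpha)_+\le C\Big(\sqrt{\frac pn}+\sqrt{Lr}\Big).
\]
\label{th:cov}
\end{theorem}

An unstable algorithm may still have good coverage, so the converse needs a separate statement.

\smallskip
\begin{theorem}[Necessary inflation]
For each $\alpha\in(0,1/2]$ there are constants $c_\alpha,n_\alpha>0$ with the following property. If $p\ge4$, $\lambda\le c_\alpha$ and $n\ge n_\alpha$, then for each method there is a $P$ for which SVR satisfies
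\[
\P\Big(P_e^\gamma\ge\frac76\,\alpha\Big)\ge\frac25\qquad\text{for all }0\le\gamma\le c_\alpha r_* .
\]
\label{th:low}
\end{theorem}

Fix $\alpha\in(0,1/2]$ and let $p,\lambda,\gamma$ depend on $n$. Call the inflation \emph{sufficient} if $\E(P_e^\gamma-\alpha)_+\to0$ uniformly over all $P$ and all losses satisfying Assumption~\ref{as:loss}.

\smallskip
\begin{corollary}[Threshold]
For either method and in any dimension, the inflation is sufficient if $\gamma/r\to\infty$. If $4\le p\le n/\log^2n$, then every fixed $\gamma>0$ is sufficient if and only if
\[
\lambda\,n^{3/2}/\sqrt p\ \to\ \infty .
\]
\label{cor:thr}
\end{corollary}

With no inflation and more dimensions, the failure can be as severe as it is for arbitrary algorithms.

\smallskip
\begin{theorem}[Worst cases]
Fix $\alpha\in(0,1/2]$ and $\zeta\in(0,\alpha)$. Let $p/n\to\infty$, and let $\lambda>0$ depend on $n$ in any way. For SVR and all large $n$, the following hold.
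\begin{enumerate}
\item[(a)] For each method there is a $P$ such that
\[
\P(P_e^0\ge1-\zeta)\ge\alpha-\zeta .
\]
\item[(b)] For jackknife+ there is a $P$ such that
\[
\P(P_e^0\ge2\alpha-\zeta)\ge1-\zeta .
\]
\end{enumerate}
\label{th:worst}
\end{theorem}

Part (a) is the worst case of~\cite{bian2023}, and it is extremal for full-conformal because $\E P_e\le\alpha$. Part (b) is extremal because $\E P_e\le2\alpha$. For fixed $\lambda$, both are attained by a standard algorithm with uniform stability $O(1/n)$.

\smallskip
\begin{remark}
The construction explains the third term of~\eqref{eq:r}. One group of samples is spread over about $p$ blocks of coordinates and produces an integer count in each block. A second group imposes linear constraints, under which each block records the parity of its count and a binary tree multiplies these parities. Changing the result costs about $\sqrt{p/n}$ in the unnormalized objective. Storing it with amplitude $h$ costs about $\lambda nh^2$ in the penalty. The two costs balance at $h=p^{1/4}\lambda^{-1/2}n^{-3/4}$.
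\end{remark}

\smallskip
\begin{remark}
Clipping plays no role in the lower bound of Theorem~\ref{th:stab} or in Theorem~\ref{th:worst}. It is used in Theorem~\ref{th:low}. Remark~\ref{rem:unclip} in the appendix shows that, below the threshold, the same failure occurs for unclipped predictors if the flat part of the loss is shifted to one side of zero.
\end{remark}

\section{Coverage Bounds for Support Vector Regression}

We compare the available guarantees for SVR with $4\le p\le n/\log^2n$. With uniform stability of order $1/(\lambda n)$, the bound of~\cite{px2024} contains a term of order $\sqrt{p\log p}/(\lambda\sqrt n)$. The bound~\eqref{eq:lb}, evaluated through uniform stability as in~\cite{px2024}, uses $\psi=O(m/(\lambda n))$. For a fixed density bound or a fixed inflation, the bounds on the excess miscoverage vanish in the following ranges.

\begin{center}
\begin{tabular}{ll}
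\toprule
Analysis & Range of $\lambda$\\
\midrule
Predictor concentration~\cite{px2024} & $\lambda\gg\sqrt{p\log p}\;n^{-1/2}$\\
Bound \eqref{eq:lb}, uniform stability & $\lambda\gg n^{-1}$\\
Theorem~\ref{th:cov} & $\lambda\gg\sqrt p\;n^{-3/2}$\\
\bottomrule
\end{tabular}
\end{center}

By Corollary~\ref{cor:thr}, no distribution-free analysis can enlarge the last range. In terms of the usual cost parameter $1/(2\lambda n)$, the condition is that the cost be $o(\sqrt{n/p})$. A fixed cost lies outside the first two ranges, and there $r$ has order $(p/n)^{1/4}$.

When $\lambda\ge(pn)^{-1/2}$ we have $r=1/(\lambda n)$. In this regime, passing from uniform to average stability gains nothing in the worst case, and inflation of the order of the uniform stability constant is necessary. In particular, Theorem~\ref{th:low} with $p=4$ and a small fixed $\lambda$ shows that an uninflated guarantee such as that of~\cite{px2024} cannot be made distribution-free.

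\section{Conclusion}
For ridge-penalized convex risk minimization, the single scale~\eqref{eq:r} determines both the worst-case average stability and the inflation needed for distribution-free training-conditional coverage. The guarantee extends well beyond the range of uniform stability, and support vector regression shows where it ends.

Some questions remain open. A factor of at most $\sqrt{\log n}$ separates the bounds when $p>n/\log^2n$. The distributions in the lower bounds are discrete and depend on $n$ and $\lambda$, and we do not know the threshold under a bounded conditional density. The lower bounds are also worst-case over the loss, so particular losses may need less regularization.

\newpage
\appendices
\onecolumn

\section{Proofs of the Upper Bounds}

We use the following standard facts~\cite{haussler1995,vdvw1996}.
\begin{enumerate}
\item[(F1)] A class of $[0,T]$-valued functions of pseudo-dimension $V$ has, for every probability measure $Q$ and every $\epsilon\in(0,1]$, an $\epsilon T$-net in $L^1(Q)$ of size at most $e(V+1)(2e/\epsilon)^V$.
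\item[(F2)] Give $\Real^n$ the norm $\|a\|_n=(n^{-1}\sum_ia_i^2)^{1/2}$. If a set $A$ lies in the centered ball of radius $D$ and has covering numbers $\mathcal N(\epsilon)$, then, for independent uniform signs $\sigma_i$, the $L^2$ norm of $\sup_{a\in A}|n^{-1}\sum_i\sigma_ia_i|$ is at most $Cn^{-1/2}\int_0^D\sqrt{1+\log\mathcal N(\epsilon)}\,d\epsilon$.
\item[(F3)] For a class of sets of VC dimension $V\ge1$, the empirical measure $P_n$ satisfies $\E\sup_A|P_n(A)-P(A)|\le C\sqrt{V/n}$.
\end{enumerate}
Also, $k\ge p$ affine functions on $\Real^{p+1}$ have at most $(Ck/p)^{p+1}$ sign patterns. Hence a class of sets indexed by $\Real^{p+1}$ has VC dimension $O(p)$ if the membership of each point is determined by the signs of a bounded number of affine functions of the index.

Write $\ell_\theta(z)=\ell(\langle\theta,x\rangle,y)$. Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and put
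\[
d_i(\theta)=\ell_\theta(Z_i')-\ell_\theta(Z_i),\qquad
M(\theta)=1+\frac1n\sum_{i=1}^n\big(\ell_\theta(Z_i)+\ell_\theta(Z_i')\big),\qquad
\chi(t)=\sgn(t)\log(1+|t|).
\]
The fitted losses are bounded only on average. The transformation $\chi$ handles this without a logarithmic loss.

\smallskip
\begin{lemma}
Under Assumption~\ref{as:loss}, the variable $U=\sup_\theta M(\theta)^{-1/2}\big|\frac1n\sum_i\chi(d_i(\theta))\big|$ satisfies $\E U^2\le Cp/n$.
\label{lem:chain}
\end{lemma}
\begin{IEEEproof}
Exchanging $Z_i$ and $Z_i'$ preserves $M$ and changes the sign of $\chi(d_i)$. We may therefore insert independent signs $\sigma_i$ in the sum and condition on both samples. We use the inequality
\begin{equation}
|\chi(a)-\chi(b)|^2\le4\log^2(1+|a-b|)\le64\,|a-b|^{1/2}.
\label{eq:holder}
\end{equation}
For $t\ge1$, let $A_t$ be the set of vectors $(\chi(d_i(\theta)))_{i\le n}$ with $M(\theta)\le t$. By~\eqref{eq:holder} and Jensen's inequality, $A_t$ lies in the ball of radius $8t^{1/4}$.

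Fix $u\in(0,1]$ and truncate every loss at $T=t/u^4$. Since $\sqrt{(\ell-T)_+}\le\ell/\sqrt T$, this moves each vector of $A_t$ by a squared distance of at most $64t/\sqrt T=64u^2\sqrt t$. By convexity, each sublevel set of $\theta\mapsto\ell_\theta(z)$ is an intersection of at most two halfspaces, so the truncated losses have pseudo-dimension $O(p)$. By (F1), they have a $tu^4$-net of size $(C/u)^{Cp}$ in $L^1$ of the empirical measure of the $2n$ points. Passing to this net moves a vector by a squared distance of at most $64\sqrt{2tu^4}$, again by~\eqref{eq:holder} and Jensen's inequality.

Thus $A_t$ has a $Cut^{1/4}$-net of size $(C/u)^{Cp}$. By (F2), the supremum over $A_t$ has $L^2$ norm at most $Ct^{1/4}\sqrt{p/n}$. Summing over the shells $2^{j-1}\le M(\theta)\le2^j$ gives
\[
(\E U^2)^{1/2}\le C\sqrt{p/n}\,\sum_{j\ge1}2^{j/4}\,2^{-(j-1)/2}\le C\sqrt{p/n}.
\]
\end{IEEEproof}

\smallskip
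\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{th:stab}]
Let $\hat\theta$ and $\hat\theta'$ be trained on $\Dc_n$ and on $\Dc_n'=(Z_1',Z_2,\dots,Z_n)$. Put $\Delta=\|\hat\theta-\hat\theta'\|$, $s=\E\Delta$, $A=d_1(\hat\theta)$ and $B=d_1(\hat\theta')$. After multiplication by $n$, the two objectives are $2\lambda n$-strongly convex and differ by $d_1$. Adding their optimality inequalities gives
\begin{equation}
2\lambda n\Delta^2\le A-B\le2\Delta .
\label{eq:sc}
\end{equation}
Hence $\Delta\le1/(\lambda n)$. Since $\|\hat\mu_{\Dc_n}-\hat\mu_{\Dc_n'}\|_\infty\le\min\{2,\Delta\}$, it remains to show that $s\le Ca$ whenever $a:=p^{1/4}\lambda^{-1/2}n^{-3/4}\le1$.

Comparison with $\theta=0$ and symmetry give $\E\ell_{\hat\theta}(Z_1)\le1$. Consequently $\E\ell_{\hat\theta}(Z_1')\le\E\ell_{\hat\theta'}(Z_1')+s\le1+s$. Exchanging $Z_1$ and $Z_1'$ shows that $B$ has the law of $-A$. With $W=1+|A|+|B|$, we get $\E W\le5+2s$ and $\E M(\hat\theta)\le3+s$.

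The derivative of $\chi$ is at least $1/W$ on $[B,A]$. So~\eqref{eq:sc}, symmetry in the indices, and Lemma~\ref{lem:chain} give
\[
\lambda n\,\E\frac{\Delta^2}W\le\frac12\E[\chi(A)-\chi(B)]=\E\frac1n\sum_{i=1}^n\chi(d_i(\hat\theta))
\le\E\Big[U\sqrt{M(\hat\theta)}\Big]\le C\sqrt{\frac pn}\sqrt{3+s}.
\]
By the Cauchy--Schwarz inequality, $s^2\le\E W\cdot\E[\Delta^2/W]\le Ca^2(1+s)^{3/2}$. For $a\le1$ this first gives $s\le C$, and then $s\le Ca$.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem~\ref{th:cov}]
Let $\Xi$ be the supremum of $|P_n-P|$ over the sets $\{(x,y):|y-\clip\langle\theta,x\rangle|>t\}$, indexed by $(\theta,t)$. These sets have VC dimension $O(p)$, so $\E\Xi\le C\sqrt{p/n}$ by (F3). Fix $\xi>0$. We define a reference predictor $\mu'$, a number $b$ and an event $\mathcal B$.
\begin{itemize}
\item For jackknife+, let $\mu'=\hat\mu^{-1}$, let $b$ be the fraction of indices $i$ with $\|\hat\mu^{-i}-\mu'\|_\infty>\xi/2$, and let $\mathcal B=\emptyset$.
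\item For full-conformal, let $\mu'=\hat\mu_{\Dc_n\cup Z'}$ with $Z'$ an independent copy of $Z$, let $b=0$, and let $\mathcal B=\{\|\hat\mu_{\Dc_n\cup Z}-\mu'\|_\infty>\xi/2\}$.
\end{itemize}
Theorem~\ref{th:stab} at sample size $n\mp1$ and Markov's inequality give $\E b+\P(\mathcal B)\le Cr/\xi$.

Put $s'(x,y)=|y-\mu'(x)|$. If $Z$ is not covered and $\mathcal B$ does not occur, then~\eqref{eq:full} or~\eqref{eq:jack} implies that $s'(Z)>s'(Z_i)+\gamma-\xi$ for at least $(1-\alpha-b)n$ indices. Suppose $\alpha+b<1$, and let $Q$ be the $\lceil(1-\alpha-b)n\rceil$-th smallest of the $s'(Z_i)$. Then $s'(Z)>Q+\gamma-\xi$. The test point is independent of $(\Dc_n,\mu')$, and $P(s'>Q)\le\alpha+b+\Xi$. Taking $\xi=\gamma$, we obtain
\[
(P_e^\gamma-\alpha)_+\le\Xi+b+\P(\mathcal B\mid\Dc_n).
\]
This inequality is trivial when $\alpha+b\ge1$. Taking expectations proves the first claim. Under the density bound, $P(Q-\xi<s'\le Q)\le2L\xi$. The same inequality therefore holds for $\gamma=0$ with $2L\xi$ added on the right. The choice $\xi=\sqrt{r/L}$ proves the second claim.
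\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Corollary~\ref{cor:thr}]
Let $\gamma/r\to\infty$. We argue along subsequences. Since $P_e^\gamma=0$ for $\gamma\ge2$, we may assume that $r\to0$. If $r$ equals the third term of~\eqref{eq:r}, then $\sqrt{p/n}=\lambda nr^2\le r$, and Theorem~\ref{th:cov} applies.

Otherwise $r=1/(\lambda n)$. The first-order condition gives $\|\hat\theta_\Dc\|\le1/(2\lambda)$, and on this ball $\ell_\theta(z)+\lambda\|\theta\|^2$ is $2$-Lipschitz. As in~\eqref{eq:sc}, adding a point to a sample of size $N$ then moves $\hat\theta$ by at most $1/(\lambda N)$. So~\eqref{eq:lb} holds with $\psi\le m/(\lambda(n-1))$. Letting $m\to\infty$ slowly, with $\delta=1/m$, proves sufficiency.

For $p\le n$, the condition $\lambda n^{3/2}/\sqrt p\to\infty$ is equivalent to $r\to0$. If it fails, then along a subsequence $r$ is bounded below and $\lambda\to0$. Theorem~\ref{th:low}, proved below, then gives a fixed $\gamma>0$ that is not sufficient.
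\end{IEEEproof}

\section{Proofs of the Matching Lower Bounds}

From now on $\ell$ is the SVR loss. Let $N$ be the size of the samples being fitted: $n$ for Theorem~\ref{th:stab}, $n+1$ for full-conformal, and $n-1$ for jackknife+. With $\Lambda=2\lambda N$, the fit is the unique minimizer of
\[
F(\theta)=\sum_{z\in\Dc}\ell_\theta(z)+\frac\Lambda2\|\theta\|^2 .
\]
We specify a feature vector $x$ through its \emph{prediction}, the linear form $\theta\mapsto\langle\theta,x\rangle$, whose norm is $\|x\|$.

Let $H(\theta)=\langle\theta,x\rangle+H_0$ with $\|x\|\le1$ and $|H_0|\le3/4$. The \emph{constraint point} for $H$ is $(x,-H_0-1/4)\in\Xc\times\Yc$. Its loss is at least $\max\{H(\theta),0\}$, and it vanishes when $-1/2\le H(\theta)\le0$. The total loss of its copies in a sample is therefore at least $\pi H(\theta)$, for any \emph{multiplier} $\pi$ between zero and the number of copies.

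To show that a point $\theta^*$ is the fit, we replace the losses by affine lower bounds that are exact at $\theta^*$. This gives a convex quadratic $G\le F$ with $G(\theta^*)=F(\theta^*)$, and it suffices to check that $\nabla G(\theta^*)=0$. Losses that are not mentioned are replaced by zero.

The next lemma provides constraints that convert an integer $s$ into a prescribed sign $g(s)$. Let $R\ge1$ be an integer, $\eta=1/(20R^2)$ and $g:\mathbb Z\to\{\pm1\}$. For integers $|m|\le R$, $w=(u,v)\in\Real^2$ and $a\in\Real$, define
\[
u^{(m)}=\frac m{2R},\qquad v^{(m)}=\sqrt{1+(u^{(m)})^2},\qquad w^{(m)}=(u^{(m)},v^{(m)}),
\]
\[
H_m(w,a)=1+u^{(m)}u-v^{(m)}v+\eta\,(1-g(m)a).
\]

\begin{lemma}
For all integers $|s|,|m|\le R$, we have $-1/2\le H_m(w^{(s)},g(s))\le0$, and the value is zero when $m=s$. Moreover,
\begin{equation}
\frac12\|w\|^2-\frac sR\,u+H_s(w,a)=\frac12\|w-w^{(s)}\|^2-\eta\,g(s)\,a+\text{const}.
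\label{eq:switch}
\end{equation}
\label{lem:switch}
\end{lemma}
\begin{IEEEproof}
Write $u^{(m)}=\sinh t_m$. Then $v^{(m)}v^{(s)}-u^{(m)}u^{(s)}=\cosh(t_m-t_s)$. This equals $1$ for $m=s$ and never exceeds $5/4+1/4$. For $m\ne s$, the bound $\cosh t_m\le\sqrt5/2$ gives $|t_m-t_s|\ge1/(\sqrt5R)$, so $\cosh(t_m-t_s)\ge1+2\eta$. Since $0\le1-g(m)g(s)\le2$, the first claims follow. Identity~\eqref{eq:switch} follows from $s/R=2u^{(s)}$.
\end{IEEEproof}

\smallskip
\emph{Parameters.} Take $g(m)=(-1)^m$, $q=\alpha/4.2$ and $\delta=q/50000$. Assume that $\lambda\le q/50$ and that $n$ is large in terms of $\alpha$. Let $k$ be the largest power of two with $k\le\min\{p/4,\,\delta^2n/\log^2n\}$, and put
\[
R=\big\lceil10\sqrt{n/k}\,\big\rceil,\qquad\kappa=\delta R,\qquad\rho=\min\{1,\kappa/\Lambda\}.
\]
Then $100n\le kR^2\le121n$, $\kappa\ge10\log n$ and $R\ge1+\log_2k$. Take a complete binary tree with root $o$ and leaves $j\in[k]$. For a node $\nu$ of depth $|\nu|$, let
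\[
\omega_\nu=\frac{\kappa\eta}{2(1+|\nu|)^2},
\]
and let $W_\nu$ be the sum of these weights along the path from $o$ to $\nu$, endpoints included. Since $\sum_{i\ge1}i^{-2}<2$, we have $W_\nu\le\kappa\eta$.

We use $4k\le p$ coordinates: a scalar $b$, a pair $w_j=(u_j,v_j)$ for each leaf, and a scalar $a_\nu$ for each node. All features vanish on the remaining coordinates, which we ignore. The variables are rescaled coordinates of $\theta$, chosen so that
\[
\frac\Lambda2\|\theta\|^2=8\Lambda b^2+\frac\rho2\Big(\kappa\sum_j\|w_j\|^2+\sum_\nu\omega_\nu a_\nu^2\Big).
\]
The form $b$ has norm $1/4$. The forms $\rho u_j$ and $\rho v_j$ have norm $\sqrt{\rho\Lambda/\kappa}\le1$. The form $\rho\eta a_\nu$ has norm at most $\sqrt{2\eta}\,(1+|\nu|)\le1/3$. The form $ha_o$ has norm one, where
\[
h^2=\frac{\rho\,\omega_o}\Lambda=\min\Big\{\frac\delta{40R\Lambda},\ \frac{\delta^2}{40\Lambda^2}\Big\}.
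\]
Put $\tau=\min\{h,1/16\}$. By the choice of $k$ and $R$, we have $\tau>c_\alpha r_*$ for some constant $c_\alpha\in(0,q/50]$.

\smallskip
\emph{The distribution.} The distribution $P$ contains the following points.
\begin{center}
\begin{tabular}{llll}
\toprule
Point & Prediction & Response & Probability\\
\midrule
voter $(j,\sigma)$, for $j\in[k]$ and $\sigma=\pm1$ & $2b-\sigma\rho\delta u_j$ & $7/8$ & $q/(2k)$ each\\
probe & $\tau a_o$ & $1/8$ & $q$\\
anchor & $b$ & $1$ & $3q$\\
\bottomrule
\end{tabular}
\end{center}
It also contains the constraint points for the following affine functions. Here $j\in[k]$, $|m|\le R$, $\sigma,\sigma'\in\{\pm1\}$, and $\nu$ is an internal node with children $\nu'$ and $\nu''$.
\begin{center}
\begin{tabular}{lll}
\toprule
Constraint & Affine function & Probability of each\\
\midrule
switch & $\rho H_m(w_j,a_j)/4$ & $8\kappa/n$\\
leaf & $\rho\eta(\sigma a_j-1)$ & $8\kappa/n$\\
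gate & $\rho\eta(\sigma a_{\nu'}+\sigma'a_{\nu''}-\sigma\sigma'a_\nu-1)$ & $8\kappa/n$\\
box & $\rho(\sigma u_j-1/2)/4$ & $8\kappa R/n$\\
\bottomrule
\end{tabular}
\end{center}
The constraint points have total probability at most $k(4R+7)\cdot8\kappa/n\le4840\,\delta\le q/10$. The remaining probability, which is at least $1/3$, goes to the \emph{null} point $(0,0)$. By the norm bounds above, all these points lie in $\Xc\times\Yc$.

For a sample, let $S_j$ be the sum of the signs $\sigma$ of its voters at leaf $j$, and let $s_j$ be the point of $[-R,R]$ nearest to $S_j$. Let $N_{\rm v}$ be the number of voters. Call the sample \emph{complete} if
\begin{itemize}
\item every constraint point occurs at least $4\kappa$ times, and every box point at least $4\kappa R$ times;
\item $|S_j|\le R^2$ for all $j$;
\item there are at least $2N_{\rm v}+12\Lambda$ anchors.
\end{itemize}

\smallskip
\begin{lemma}
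On a complete sample of size $N$, the fit is
\[
b^*=3/4,\qquad w_j^*=w^{(s_j)},\qquad a_j^*=(-1)^{s_j},\qquad a_\nu^*=a_{\nu'}^*a_{\nu''}^* .
\]
In particular $a_o^*=\prod_j(-1)^{s_j}$. The signed residual $y-\hat\mu(x)$ equals $0$ at the null point, $-1/8$ at every voter, $1/8-\tau a_o^*$ at the probe, and $1/4$ at the anchor.
\label{lem:parity}
\end{lemma}
\begin{IEEEproof}
At the stated point, every constraint function lies in $[-1/2,0]$. For switches this is Lemma~\ref{lem:switch}. For gates it follows from $x+y-xy-1=-(1-x)(1-y)\in\{0,-4\}$ for $x,y\in\{\pm1\}$. For leaves and boxes it is immediate. The probe, the anchor and the null point also have zero loss. Every voter has prediction at least $3/2-\delta/2>9/8$, so the lower bound ``prediction minus $9/8$'' on its loss is exact. Up to a constant, the voters thus contribute
\[
2N_{\rm v}\,b-\rho\kappa\sum_j\frac{S_j}R\,u_j
\]
to $G$. We now choose the other lower bounds.

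The anchor loss is at least $\max\{3/4-b,0\}$. We use $3/4-b$ with multiplier $2N_{\rm v}+12\Lambda$. Then $\partial G/\partial b=16\Lambda b-12\Lambda$, which vanishes at $b^*$.

At leaf $j$, use the switch with $m=s_j$ and multiplier $4\kappa$. If $S_j\ne s_j$, the box with $\sigma=\sgn S_j$ is tight, and we use it with multiplier $4\delta|S_j-s_j|\le4\kappa R$. This replaces $S_j$ by $s_j$ in the voter term. By~\eqref{eq:switch}, the terms that involve $w_j$ then sum to
\[
\rho\kappa\Big(\frac12\|w_j-w_j^*\|^2-\eta\,a_j^*a_j\Big)+\text{const}.
\]
The gradient in $w_j$ vanishes at $w_j^*$.

Put $\xi_\nu=a_\nu^*a_\nu$. At each internal node $\nu$, use the gate with $(\sigma,\sigma')=(a^*_{\nu'},a^*_{\nu''})$ and multiplier $W_\nu/\eta$. At each leaf $j$, use the leaf constraint with $\sigma=a_j^*$ and multiplier $\kappa-W_j/\eta$. These constraints are tight and the multipliers lie in $[0,\kappa]$. The part of $G/\rho$ that depends on the tree variables is
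\[
\frac12\sum_\nu\omega_\nu\xi_\nu^2+\sum_{\nu\text{ internal}}W_\nu(\xi_{\nu'}+\xi_{\nu''}-\xi_\nu)-\sum_{j}W_j\xi_j .
\]
At $\xi\equiv1$, its derivative in any $\xi_\nu$ is $\omega_\nu+W_{{\rm parent}(\nu)}-W_\nu=0$, where the middle term is zero for the root. So the stated point is the fit. The residuals follow, since voter predictions are clipped to $1$.
\end{IEEEproof}

\smallskip
Now compute $S_j$ and $s_j$ from $\Dc_n$, and put $A=\prod_j(-1)^{s_j}$. Call leaf $j$ \emph{open} if $|S_j|<R$. Adding or deleting a voter at an open leaf changes the sign of the product. Adding or deleting a point that is not a voter leaves it unchanged.

\smallskip
\begin{lemma}
The following hold for large $n$, uniformly in $p\ge4$ and $\lambda\le q/50$.
\begin{enumerate}
\item[(i)] With probability $1-o(1)$, the sample $\Dc_n$ is complete, and so is every sample obtained from it by adding, deleting or replacing one point.
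\item[(ii)] With probability at least $0.95$, at least $0.9k$ leaves are open and at most $qn/20$ training voters are at leaves that are not open.
\item[(iii)] Each of the events $A=1$ and $A=-1$ has probability at least $0.49$.
\end{enumerate}
\label{lem:prob}
\end{lemma}
\begin{IEEEproof}
(i) There are at most $n$ distinct constraint points. The expected count of each is at least $80\log n$ and is twice the required count. By the Chernoff bound, each count exceeds the requirement by at least one, except with probability at most $n^{-5}$. The number of voters at a leaf has mean at most $R^2/100$, so it exceeds $R^2-2$ with probability at most $n^{-5}$. Finally, the number of anchors minus $2N_{\rm v}$ is $qn+O_P(\sqrt n)$, while $12\Lambda\le0.48\,qN$.

(ii) We have $\E S_j^2=qn/k\le R^2/800$. So a leaf fails to be open with probability at most $1/800$. Given that $Z_i$ is a voter at leaf $j$, the second moment of $S_j$ is at most $1+R^2/800\le R^2/700$. The expected number of voters at leaves that are not open is therefore at most $qn/700$. By Markov's inequality, the two conditions fail with total probability at most $10/800+20/700<0.05$.

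(iii) Let $m_t$ be the mean of the product $\prod_j(-1)^{s_j}$ for $t$ independent voters. For $t\le n$, a given leaf fails to be open with probability at most $t/(kR^2)\le0.01$. Adding one voter shows that $|m_t+m_{t+1}|\le0.02$. Let $b_t=\P(N_{\rm v}=t)$. Then
\[
2\E A=\sum_tb_t(m_t+m_{t+1})+\sum_t(b_t-b_{t-1})m_t .
\]
The binomial distribution is unimodal, so $|\E A|\le0.01+\max_tb_t=0.01+o(1)$.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{th:stab}]
Use the construction with $\alpha=1/2$ and $N=n$. With probability at least $0.99\,q/3-o(1)$, both $\Dc_n$ and $\Dc_n'$ are complete, $Z_1$ is null, and its replacement is a voter at an open leaf. By Lemma~\ref{lem:parity}, the two predictions at the probe then differ by $2\tau$. The independent test point is the probe with probability $q$, so the expected difference is at least $c\,r_*$. The bound by $2\psi^{\rm out}_{1,n-1}$ is the triangle inequality through the fit on $Z_2,\dots,Z_n$.
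\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem~\ref{th:low}]
Let $\gamma\le c_\alpha r_*<\tau$. We work on the events in Lemma~\ref{lem:prob}(i) and (ii). We also require the numbers of voters, probes, anchors and constraint points to be within $n^{2/3}$ of their means. Together with either prescribed value of $A$, these events have probability at least $0.44-o(1)\ge2/5$.

Say that a test point \emph{beats} a training point if the corresponding inequality~\eqref{eq:full} or~\eqref{eq:jack} holds. Since $\alpha=4.2q$, a test point is not covered if it beats all but $4.15\,qn+o(n)$ training points, using a common sign in the case of jackknife+. The anchors and constraint points number at most $3.1\,qn+o(n)$, and we always count them as exceptions. Recall that $\tau\le1/16$.

\emph{Full-conformal.} Take $N=n+1$ and suppose that $A=-1$. We apply Lemma~\ref{lem:parity} to the augmented sample.
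\begin{itemize}
\item A test anchor has absolute residual $1/4$. It beats all nulls, voters and probes.
\item A test probe has absolute residual $1/8+\tau$. It beats all nulls and voters.
\item A test voter at an open leaf changes $a_o^*$ to $+1$. Its absolute residual is $1/8$, and that of the probes is now $1/8-\tau$. It beats all nulls and probes.
\end{itemize}
In each case there are at most $4.1\,qn+o(n)$ exceptions. Hence $P_e^\gamma\ge3q+q+0.9q=7\alpha/6$.

\emph{Jackknife+.} Take $N=n-1$ and suppose that $A=1$. By Lemma~\ref{lem:parity}, $e_i$ equals $0$ for nulls, $1/8-\tau$ for probes and $1/8$ for voters.
\begin{itemize}
\item A test anchor has $y-\hat\mu^{-i}(x)=1/4$ for all $i$. It beats all nulls, voters and probes.
\item A test voter has $y-\hat\mu^{-i}(x)=-1/8$ for all $i$. It beats all nulls and probes.
\item A test probe has $y-\hat\mu^{-i}(x)=1/8-\tau$ when $Z_i$ is null, and $y-\hat\mu^{-i}(x)=1/8+\tau$ when $Z_i$ is a voter at an open leaf. It beats all these points.
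\end{itemize}
In each case there are at most $4.15\,qn+o(n)$ exceptions. Hence $P_e^\gamma\ge5q\ge7\alpha/6$.
\end{IEEEproof}

\smallskip
\begin{remark}
Suppose that $p\le n/\log^2n$ and that $\lambda n^{3/2}/\sqrt p$ is small enough that $\tau=1/16$. Add $1/4$ to every response other than that of the null point, and use the loss $\ell(t,y-1/4)$, which vanishes for $0\le y-t\le1/2$. The responses remain bounded and $\hat\theta$ is unchanged. Without clipping, the signed residuals are $0$ for nulls, within $\delta/2$ of $-3/8$ for voters, $3/8-\tau a_o^*$ for probes, and $1/2$ for anchors. All the comparisons above remain valid for $\gamma\le1/20$.
\label{rem:unclip}
\end{remark}

\section{Proof for the Worst Cases}

We keep $N$, $\Lambda$ and the notation of Lemma~\ref{lem:switch}. Fix an integer $d\ge1$, a function $g:\mathbb Z\to\{\pm1\}$, and a finite symmetric set $\Tc_0\subset\mathbb Z$ whose elements have mean square $\varsigma^2>0$. Call the elements of $\Tc=\Tc_0^d$ \emph{types}. Let $k$ be the largest multiple of $|\Tc|$ with $k+3d\le p$, so that $k/n\to\infty$. Give each index $j\in[k]$ a type $t(j)$, using all types equally often. The $k\times d$ matrix $T$ with rows $t(j)$ satisfies $T^\top T=k\varsigma^2I$. Hence $\Pi=I-TT^\top/(k\varsigma^2)$ is an orthogonal projection. Put $R=\lceil n^{2/3}\rceil$ and $\beta^2=k\varsigma^2/(2R^2)$.

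For a small $\kappa>0$, take rescaled coordinates $z\in\Real^k$ and $(w_l,a_l)$, $l\in[d]$, with
\[
\frac\Lambda2\|\theta\|^2=\kappa\Big[\frac12\|z\|^2+\sum_{l=1}^d\Big(\frac12\|w_l\|^2+\frac\eta4a_l^2\Big)\Big].
\]
\emph{Voter} $j$ now has response $1$ and prediction
\[
\kappa\Big[\beta\,(\Pi z)_j+\frac1R\sum_{l=1}^dt_l(j)\big(u_l-2^{-l}\eta\,a_l\big)\Big].
\]
We use the constraint points for $\kappa H_m(w_l,a_l)$, $|m|\le R$, and for $\kappa\eta(\pm a_l-1)$, as well as the null point. With everything else fixed, all feature norms are $O(\sqrt\kappa)$. So these points lie in $\Xc\times\Yc$ for small $\kappa$. For a sample, let $N_j$ be the number of copies of voter $j$, and let $S=\sum_jN_j\,t(j)\in\mathbb Z^d$.

\smallskip
\begin{lemma}
If $\kappa$ is small enough, the following holds for every sample of size $N$ that contains each constraint point and has $\|S\|_\infty\le R$. For every $j\in[k]$, the signed residual at voter $j$ is
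\begin{equation}
1-\kappa\beta^2N_j+\frac{\kappa\eta}R\sum_{l=1}^d2^{-l}\,t_l(j)\,g(S_l),
\label{eq:res}
\end{equation}
and this number lies in $[1/2,3/2]$.
\label{lem:sim}
\end{lemma}
\begin{IEEEproof}
Consider the point $z^*=\beta\,\Pi\,(N_j)_{j\le k}$, $w_l^*=w^{(S_l)}$, $a_l^*=g(S_l)$. There we have
\[
\beta(\Pi z^*)_j=\beta^2N_j-\frac{\langle t(j),S\rangle}{2R^2},\qquad
\frac1R\sum_lt_l(j)\,u_l^*=\frac{\langle t(j),S\rangle}{2R^2}.
\]
The terms linear in $S$ cancel, which gives~\eqref{eq:res} at this point. For small $\kappa$, all voter predictions there lie in $[-1/2,1/2]$, whatever the sample. Thus they are not clipped, and the lower bound ``$3/4$ minus prediction'' on the voter loss is exact. All other losses vanish, by Lemma~\ref{lem:switch}.

For each $l$, use $\kappa H_{S_l}(w_l,a_l)$ with multiplier $1$, and use $\kappa\eta(a_l^*a_l-1)$ with multiplier $\pi_l=1/2-2^{-l}a_l^*S_l/R\in[0,1]$. By~\eqref{eq:switch}, up to a constant,
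\[
\frac G\kappa=\frac12\|z-z^*\|^2+\sum_{l=1}^d\Big[\frac12\|w_l-w_l^*\|^2+\eta\Big(\frac{a_l^2}4+\frac{2^{-l}S_l}R\,a_l-(1-\pi_l)a_l^*a_l\Big)\Big].
\]
The inner parenthesis equals $a_l^2/4-a_l^*a_l/2$, which is minimized at $a_l^*$. So the point considered is the fit.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem~\ref{th:worst}]
Give each of the $d(2R+3)$ constraint points probability $n^{-3/4}$, for a total of $o(1)$. The voters will be equally likely. With probability $1-o(1)$, each constraint point occurs at least twice in $\Dc_n$, and the sum $S$ computed from $\Dc_n$ satisfies $\|S\|_\infty\le R/2$. Lemma~\ref{lem:sim} then applies to every fit that the method uses.

Since $k/n\to\infty$, only $o_P(n)$ training voters share their index with another training voter. We count these and the constraint points as exceptions. The probability that the test point is a voter whose index occurs in $\Dc_n$ is at most $n/k=o(1)$, and we disregard such test points. When any other test voter is compared with any other training voter, $N_j$ is the same for both. It equals $1$ for full-conformal and $0$ for jackknife+. The comparison is therefore decided by the sum in~\eqref{eq:res}.

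(a) Take $\Tc_0=\{\pm1\}$, choose $d$ with $2^{-d}<\zeta/2$, and choose $g$ with $g(m+2)=-g(m)$ for all $m$. Give all the remaining probability to the voters. Put $h_l=g(S_l+1)$, so that $\sigma g(S_l+\sigma)=h_l$ for both signs $\sigma$.

Let the test voter have type $t$ and the training voter type $t'$. The full-conformal fit has sum $S+t$, and the leave-one-out fit has sum $S-t'$. These agree in every coordinate where $t_l\ne t_l'$. So for both methods, the test residual minus the training residual is
\[
\frac{2\kappa\eta}R\sum_{l:\,t_l\ne t_l'}2^{-l}h_l .
\]
This is positive exactly when $t\ne t'$ and $h_l=1$ at the first coordinate where the types differ. Whatever $t$ is, the fraction of types $t'$ that it does not beat is
\[
V=2^{-d}+\sum_{l=1}^d2^{-l}\,\ind\{h_l=-1\}.
\]
Changing the $l$-th sign of one voter changes $S_l$ by $2$ and so changes the sign of $h_l$. Hence, given that there is at least one voter, $(h_1,\dots,h_d)$ is uniform on $\{\pm1\}^d$, and $V$ is uniform on $\{i/2^d:1\le i\le2^d\}$. Thus $\P(V<\alpha)\ge\alpha-2^{-d}-o(1)$. The empirical frequencies of the types converge to $2^{-d}$. On the event $V<\alpha$, every test voter under consideration therefore beats all but $Vn+o_P(n)$ training points, and with probability tending to one none of them is covered. This gives $P_e^0\ge1-\zeta$ with probability at least $\alpha-\zeta$.

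(b) Take $d=1$, $\Tc_0=\{-M,\dots,M\}$ and $g(m)=(-1)^m$. Choose $M$ so large that
\[
(2\alpha-\zeta/2)\,\frac{M+2}{2M+1}<\alpha .
\]
Give total probability $2\alpha-\zeta/2$ to the voters and the remaining probability to the null point. A test voter beats every null. By~\eqref{eq:res}, a test voter of type $t$ beats a training voter of type $t'$ exactly when $(t-t')(-1)^{S-t'}>0$. This sign alternates as $t'$ runs through the types below $t$, and again through the types above $t$. So at least $M-1$ of the $2M+1$ types are beaten, whatever $t$ and $S$ are. By the choice of $M$, with probability $1-o(1)$ every test voter under consideration beats at least $K$ training points. Hence $P_e^0\ge2\alpha-\zeta$ with probability at least $1-\zeta$.
\end{IEEEproof}

\end{document}
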